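# AN ELEMENTARY PROOF OF THE DEVROYE–WISE BOUNDS FOR DISCRETE DENSITY ESTIMATION IN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probability density on the integers is to be estimated from independent observations, each disturbed by independent additive noise of known density. Devroye and Wise bounded the error of a linear estimate when the noise density has a bounded convolution inverse, and obtained stronger bounds when the inverse is absolutely summable. Their theorem is proved here from one application of Markov's inequality. No martingale is used, and no concentration inequality is quoted.

## I. INTRODUCTION

Counts and quantized signals are often recorded with error, and their distribution must then be recovered from the faulty record. Suppose that we observe $Y_i=X_i+Z_i$, $1\le i\le n$, where all the $X_i$ and $Z_i$ are independent and integer valued. The $X_i$ have an unknown density $f$, and the $Z_i$ have a known density $g$.

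Devroye and Wise [1] estimate $f$ by convolving the empirical density of the $Y_i$ with an inverse of $g$. Their main theorem says that, if this inverse is bounded, the estimate $f_n$ satisfies

$$P\Big\{\sup_x|f_n(x)-f(x)|\ge\varepsilon\Big\}\to0$$

exponentially fast for each $\varepsilon>0$. If the inverse is absolutely summable, the bound can be taken independent of $f$, and an exponential bound depending on $f$ holds for $\sum_x|f_n(x)-f(x)|$.

We prove the whole theorem, with leading constant 4 in every bound. Section II contains the only probabilistic step, a short computation with the hyperbolic cosine. Section III transfers the result to $f_n$. Unless indicated otherwise, sums and suprema run over all integers.

## II. BOUNDS FOR THE EMPIRICAL DENSITY

Let $Y_1,\dots,Y_n$ be independent with a common density $h$ on the integers. With $I$ denoting the indicator function, put

$$h_n(x)=\frac1n\sum_{i=1}^n I_{\{Y_i=x\}},\qquad \Delta_n=\sup_x|h_n(x)-h(x)|,\qquad J_n=\sum_x|h_n(x)-h(x)| .$$

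We first recall how these errors have been bounded. None of the results recalled is used in our proofs.

In [1], $\Delta_n$ is treated through the empirical distribution function, using the inequalities of Dvoretzky, Kiefer, and Wolfowitz [2] and of Singh [3]. A separate argument, based on truncation and Hoeffding's inequality [4], handles $J_n$. With Massart's sharp constant [5], the inequality of [2] gives precisely the bound (1) below, as recorded by Berend and Kontorovich [6]. Reeve's short proof [7] of Massart's inequality uses a reverse martingale, Doob's maximal inequality, and a saddle point lemma.

The simplest earlier route known to us combines McDiarmid's inequality [8] with estimates of $E\Delta_n$ and $EJ_n$ (see [6], [9], [10]). It gives a better exponent than (1) when $nt^2$ is large. However, it rests on a martingale decomposition of the error and on Hoeffding's lemma for the conditional increments, after which the means must still be estimated and absorbed.

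We instead bound a supremum by a sum of nonnegative terms, and use convexity to make each term proportional to a variance. This device comes from the matrix inequalities of Hsu, Kakade, and Zhang [11] and, most closely, Minsker [12, Theorem 3.1], who works with $e^u-u-1$ (see also [13, Ch. 7], [14]). Kontorovich and Painsky [9] similarly bound $\Delta_n$ by summing even moments. The hyperbolic cosine is a familiar tool for tail bounds; see Pinelis [15]. We claim neither the device nor the inequality (1) as new. Our observation is that the device yields (1), constant included, in a few lines, and that the rest of the theorem follows from (1) deterministically.

**Lemma 1:** For every density $h$ on the integers, every $n\ge1$, and every $t>0$,

$$P\{\Delta_n\ge t\}\le4\exp(-nt^2/2).\tag{1}$$

Proof: Since $\Delta_n\le1$, we may take $t\le1$. Put $s=nt^2$, and fix $x$. The variable $W=I_{\{Y_1=x\}}-h(x)$ satisfies $|W|\le1$, has mean zero, and has variance $v=h(x)(1-h(x))\le\min\{h(x),\tfrac12\}$. For $|u|\le1$ the exponential series gives $e^u\le1+u+u^2$, so

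$$Ee^{\pm tW}\le1+t^2v\le e^{t^2v}.$$

Now $S_x=n(h_n(x)-h(x))$ is a sum of $n$ independent copies of $W$. Hence

$$E\cosh(tS_x)-1\;\le\; e^{sv}-1\;\le\;2v\,(e^{s/2}-1)\;\le\;2h(x)\,(e^{s/2}-1),$$

where the middle step is the convexity of $v\mapsto e^{sv}-1$ on $[0,\tfrac12]$. The function $\cosh u-1$ is nonnegative and increases with $|u|$, and $n\Delta_n=\sup_x|S_x|$. Therefore

$$E\cosh(tn\Delta_n)\;\le\;1+\sum_x\big[E\cosh(tS_x)-1\big]\;\le\;1+2(e^{s/2}-1)\;\le\;2e^{s/2}.$$

On the event $\{\Delta_n\ge t\}$ we have $\cosh(tn\Delta_n)\ge\cosh s\ge e^s/2$. By Markov's inequality, this event has probability at most $4e^{-s/2}$. Q.E.D.

The bound for $J_n$ needs no further probability estimate. We use the positive part identity of Scheffé [16].

**Lemma 2:** For every $a>0$ there is a $\delta=\delta(a,h)>0$ such that, for all $n\ge1$,

$$P\{J_n\ge a\}\le4\exp(-n\delta^2/2).\tag{2}$$

Proof: The densities $h$ and $h_n$ both sum to one, and $h_n\ge0$. Thus

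$$J_n=2\sum_x\big(h(x)-h_n(x)\big)^+\le2\sum_x\min\{h(x),\Delta_n\}.$$

By dominated convergence, we can choose $\delta>0$ with $2\sum_x\min\{h(x),\delta\}<a$. Then $J_n\ge a$ forces $\Delta_n\ge\delta$, and Lemma 1 applies. Q.E.D.

## III. ESTIMATION UNDER ADDITIVE NOISE

We return to the observations $Y_i=X_i+Z_i$ of Section I, whose density is $h(x)=\sum_u f(u)g(x-u)$. As in [1], let $\{\xi_y\}$ be a real sequence satisfying

$$\sum_y\xi_y\,g(k-y)=I_{\{k=0\}}\quad\text{for all integers }k,\tag{3}$$

and define

$$f_n(x)=\sum_y\xi_y\,h_n(x-y)=\frac1n\sum_{i=1}^n\xi_{x-Y_i}.\tag{4}$$

Write

$$C=\sum_y|\xi_y|,\qquad D=\sup_y|\xi_y| .$$

Then $D\le C$, and $D>0$ by (3).

The passage from $h_n$ to $f_n$ is the one used in [1], and we give it in full. Suppose that $D<\infty$. The double series $\sum_{y,u}\xi_y\,g(x-u-y)f(u)$ has absolute sum at most $D$, so it may be summed in either order. By (3),

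$$\sum_y\xi_y\,h(x-y)=\sum_uf(u)\sum_y\xi_y\,g(x-u-y)=f(x).$$

Thus $f_n(x)-f(x)=\sum_y\xi_y\,[h_n(x-y)-h(x-y)]$. The triangle inequality gives

$$\sup_x|f_n(x)-f(x)|\le DJ_n\tag{5}$$

and, when $C<\infty$,

$$\sup_x|f_n(x)-f(x)|\le C\Delta_n,\tag{6}$$

$$\sum_x|f_n(x)-f(x)|\le CJ_n.\tag{7}$$

We can now prove the theorem of Devroye and Wise.

**Theorem 1:** Suppose that (3) holds, and define $f_n$ by (4). Let $\varepsilon>0$. If $C<\infty$, then for all $n\ge1$,

$$P\Big\{\sup_x|f_n(x)-f(x)|\ge\varepsilon\Big\}\le4\exp\Big(-\frac{n\varepsilon^2}{2C^2}\Big)\tag{8}$$

and

$$P\Big\{\sum_x|f_n(x)-f(x)|\ge\varepsilon\Big\}\le4\exp(-K_2n),\tag{9}$$

where $K_2>0$ depends only on $\varepsilon$, $h$, and $C$. If $D<\infty$, then for all $n\ge1$,

$$P\Big\{\sup_x|f_n(x)-f(x)|\ge\varepsilon\Big\}\le4\exp(-K_4n),\tag{10}$$

where $K_4>0$ depends only on $\varepsilon$, $h$, and $D$.

Proof: For (8), use (6) and Lemma 1 with $t=\varepsilon/C$. For (9), use (7) and Lemma 2 with $a=\varepsilon/C$. For (10), use (5) and Lemma 2 with $a=\varepsilon/D$. Q.E.D.

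This contains every assertion of [1, Theorem 1]. The constants $K_1$ and $K_3$ left unspecified there equal 4 in (9) and (10). In place of the factor 4 in (8), that theorem offers two choices, and neither is smaller than 4.

* The first is $2C_1$, where $C_1$ is the constant in the inequality of [2]. The value of $C_1$ given in [1] exceeds 2, and even the best possible value is 2 [5].
* The second is $4e^2n\varepsilon/C$, for $n\ge4C^2/\varepsilon^2$. In this range $n\varepsilon/C\ge2\sqrt n$, so the factor is at least $8e^2$.

The bounds (9) and (10) are summable in $n$, and so the Borel–Cantelli lemma gives strong consistency.

**Corollary 1:** Suppose that (3) holds, and define $f_n$ by (4). If $D<\infty$, then $\sup_x|f_n(x)-f(x)|\to0$ with probability one. If $C<\infty$, then $\sum_x|f_n(x)-f(x)|\to0$ with probability one.

Corollary 1 of [1] states the second conclusion assuming only $D<\infty$. The noise in Example 1 of [1] shows that this assumption is not enough. Theorem 1 of [1] is unaffected.

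**Example 1:** Take $g(0)=g(1)=\tfrac12$, with $\xi_y=2(-1)^y$ for $y\ge0$ and $\xi_y=0$ for $y<0$. Then (3) holds, $D=2$, and $C=\infty$. For every $x\ge\max_iY_i$,

$$|f_n(x)|=\frac2n\,\Big|\sum_{i=1}^n(-1)^{Y_i}\Big|,$$

which is at least $2/n$ when $n$ is odd. Hence $\sum_x|f_n(x)-f(x)|=\infty$ for every odd $n$, although $f_n\to f$ uniformly with probability one.
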